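\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\EI}{\textnormal{\textsc{EI}}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\load}{load}

\title{The Limits of Local Search for Eliminating Majority Illusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent of a social network is under \emph{majority illusion} if most of its neighbours hold the opinion of the global minority. Fioravantes et al.\ studied how to remove all illusions by influencing as few agents as possible, and gave a $\mathsf{PTAS}$ for planar networks. We ask how far this guarantee can be carried by local search, which repeatedly swaps at most $t$ influenced agents for fewer other agents.

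On planar networks, we show that swaps of size $\mathcal{O}(1/\eps^2)$ give a $(1+\eps)$-approximation. Our main result is an example showing that no polynomial bound holds on networks of treewidth three. For every fixed $w\geq 3$, we prove that the least swap size for which all local optima on networks of treewidth at most $w$ are $(1+\eps)$-approximate is
\[
2^{\Theta\left(\eps^{-(w-1)}\log(1/\eps)\right)}\qquad\text{as }\eps\to0 .
\]
If we only assume that every $n$-vertex subgraph has separators of size $\mathcal{O}(\sqrt n)$, then swaps of size $2^{2^{\Omega(\eps^{-1/3})}}$ are necessary. The lower bounds concern local search only, and use no complexity assumption.
\end{abstract}

\section{Introduction}
The agents of a social network judge the popularity of an opinion by looking at their neighbours. A \emph{majority illusion} arises when this local view contradicts the global majority. Lerman et al.~\cite{LYW} described the phenomenon, and Grandi et al.~\cite{Grandi} began its algorithmic study. Later work considers detecting illusions~\cite{SS} and removing them by editing edges~\cite{Dippel} or deleting vertices~\cite{FM}.

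Fioravantes et al.~\cite{source} proposed to remove all illusions by changing the opinions of a minimum number of agents. This is the \textsc{Eliminating Illusion} problem (\EI{} for short); Jana and Roy~\cite{JR} study it on directed networks. The algorithms of~\cite{source} include an exact polynomial-time algorithm for each fixed treewidth and a $\mathsf{PTAS}$ for planar graphs. That paper closes by asking for a study of heuristics.

The natural heuristic to try is \emph{local search}. It needs neither an embedding nor a decomposition, and it is a standard way of carrying approximation schemes beyond planar graphs. Mustafa and Ray~\cite{MR} and Chan and Har-Peled~\cite{CH} analysed it by applying separators to an exchange graph. Cabello and Gajser~\cite{CG} showed that swaps of size $\mathcal{O}(1/\eps^2)$ give a $(1+\eps)$-approximation for \textsc{Vertex Cover} and \textsc{Dominating Set} on graphs excluding a fixed minor. Jartoux and Mustafa~\cite{JM} proved that the planar exchange-graph analysis is tight. Their lower bounds, which extend to other classes with small separators, are polynomial in $1/\eps$.

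\paragraph*{A related problem of independent interest.}
As observed in~\cite{source}, \EI{} is a form of \textsc{Total Vector Domination}~\cite{CMV,IOU}, in which every vertex demands a prescribed number of selected neighbours. The work closest to ours is by Har-Peled and Quanrud~\cite{HQ}. For domination with \emph{bounded} demands, they proved that swaps of size polynomial in $1/\eps$ suffice on every class of polynomial expansion. This covers all the classes considered here. The local search scheme of Raman and Ray~\cite{RR} for geometric multicover also assumes bounded demands. In \EI{}, however, the demand of an agent can be half of its degree. To our knowledge, it was not known whether polynomial swaps still suffice in this case, even on planar graphs.

\paragraph*{Our Contribution.}
We show that they suffice on planar graphs and fail at treewidth three.

For all $w\geq3$ and $q\geq2$, we construct a network of treewidth at most $w$ and a solution that exceeds the optimum by a factor $1+\Omega(1/(w^2q))$, yet cannot be improved by any swap of size less than $q^{q^{w-1}}$ (Theorem~\ref{thm:example}). A variant gives a doubly exponential lower bound on networks whose separators are as small as those of planar graphs (Theorem~\ref{thm:double}). These are limits of the heuristic and not hardness results: for fixed $w$, the networks of Theorem~\ref{thm:example} are solved exactly by the algorithm of~\cite{source}.

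We then turn to upper bounds, with no restriction on the demands. On planar graphs, swaps of size $\mathcal{O}(1/\eps^2)$ suffice (Theorem~\ref{thm:planar}). For each fixed treewidth $w\geq 3$, our example is the worst possible up to a constant factor in the error (Theorem~\ref{thm:tw}). Finally, local search is a $\mathsf{PTAS}$ on every class excluding a fixed minor (Corollary~\ref{cor:minor}).

The nested shape of our example, and the layering in the matching upper bound, follow the bounds of Dvo\v{r}\'ak and Sereni~\cite{DS} on fractional treedepth-fragility. The growth that the example forces is analogous to that of F\o lner sets in lamplighter groups~\cite{Erschler}. We do not use the results of either work.

\section{Preliminaries}
A network is a graph $G=(V,E)$ with a labelling $f:V\to\{0,1\}$ in which label $0$ has a strict majority. A vertex is \emph{under illusion} if more than half of its neighbours are labelled $1$. Changing a label from $0$ to $1$ never helps, so we identify a relabelling with a subset of $V_1=f^{-1}(1)$.

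\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Eliminating Illusion}\\
\textbf{Input:} A network $(G,f)$.\\
\textbf{Task:} Find a smallest set $S\subseteq V_1$ such that no vertex is under illusion once the vertices of $S$ are relabelled $0$.
\end{minipage}}
\medskip

A set $S\subseteq V_1$ that removes all illusions is a \emph{solution}, and $\OPT$ is the minimum size of a solution. We write $y^+=\max\{y,0\}$.

\paragraph*{Local Search.}
Let $t\geq1$. A solution $L$ is \emph{$t$-locally optimal} if no solution $S$ satisfies both $|S|<|L|$ and $|L\setminus S|\leq t$. Starting from $V_1$ and applying improving swaps, we reach such a solution in $|V|^{\mathcal{O}(t)}$ time. For a graph class $\mathcal{G}$, let $\gap_{\mathcal{G}}(t)$ be the supremum of $|L|/\OPT-1$, taken over all networks with $G\in\mathcal{G}$ and $\OPT>0$ and all $t$-locally optimal solutions $L$.

\paragraph*{Structural Parameters.}
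A \emph{tree decomposition} of $G$ is a tree whose nodes are subsets of $V$, called \emph{bags}, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. The class $\mathcal{T}_w$ of graphs of \emph{treewidth} at most $w$ consists of the graphs that have a tree decomposition with bags of size at most $w+1$. Equivalently, these are the subgraphs of chordal graphs with no clique of size $w+2$. They have no $K_{w+2}$ minor, and for $w\leq2$ they are planar.

\section{Connection to total vector domination}
The \emph{demand} of a vertex $v$ is
\[
\mu(v)=\left\lceil \tfrac12\bigl(|N(v)\cap V_1|-|N(v)\setminus V_1|\bigr)\right\rceil^+ .
\]
A set $S\subseteq V_1$ is a solution if and only if $|N(v)\cap S|\geq\mu(v)$ for all $v$. Our upper bounds use only this description, so they hold for \textsc{Total Vector Domination} as well.

Our examples have the following form. A \emph{balanced graph} is a bipartite graph between a non-empty set of \emph{observers} and a set of \emph{candidates}. The candidates are partitioned into two sets $L$ and $O$, and every observer has equally many neighbours in $L$ and in $O$. To obtain a network, we label the candidates $1$ and the observers $0$. We then attach to one observer a path of vertices labelled $0$, long enough for label $0$ to have a strict majority. Given a set $S$ of candidates, we call the vertices of $L\setminus S$ \emph{removed} and those of $O\cap S$ \emph{added}.

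\begin{lemma}\label{lem:balanced}
In the network of a balanced graph, $S$ is a solution if and only if every observer has at least as many added neighbours as removed neighbours. In particular, $L$ and $O$ are solutions.
\end{lemma}
\begin{proof}
Only observers have neighbours labelled $1$. An observer with $j$ neighbours in $L$ has $2j$ neighbours labelled $1$ and at most one labelled $0$. Its demand is thus $j$, which $L$ meets with equality.
\end{proof}

Local search can reach $L$ from $V_1$, by dropping the vertices of $O$ one at a time.

\section{Local search gets stuck}
We first describe the idea informally. Think of an added vertex as giving a token to each adjacent observer, and of a removed vertex as taking one. Our network passes tokens through $w-1$ nested families of trees. Creating a token has a cost, and every step that it travels earns a small reward. A swap is therefore profitable only if its tokens travel far. However, a step is cheap only if many tokens take it together and then spread over many different observers. This spreading compounds, both along each tree and from one family of trees to the next.

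\begin{theorem}\label{thm:example}
Let $w\geq3$ and $q\geq2$ be integers, and let $\eta=1/\bigl(8(w+1)(2w-1)q\bigr)$. There is a connected bipartite network of treewidth at most $w$, whose vertices labelled $1$ have degree at most $3$, with a solution $L$ such that:
\begin{enumerate}
\item $0<\OPT\leq(1-\eta)|L|$, and
\item every solution $S$ with $|L\setminus S|<q^{q^{w-1}}$ satisfies $|S|\geq|L|+2\eta\,|L\setminus S|$.
\end{enumerate}
In particular, $\gap_{\mathcal{T}_w}(t)>\eta$ for every $t<q^{q^{w-1}}$.
\end{theorem}

\begin{proof}
Set
\[
d=w-1,\qquad \kappa=(8d+4)q,\qquad b=2(d+1)\kappa,
\]
so that $\eta=1/(2(d+2)\kappa)$. We construct a balanced graph. A \emph{class} is a set of candidates with the same neighbourhood that is contained in $L$ or in $O$. To \emph{link} two classes of equal size, one in $L$ and one in $O$, we add a new observer adjacent to all vertices of both.

\medskip\noindent\textbf{Strands.}
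A \emph{strand} of \emph{thickness} $M$ is a sequence of classes of size $M$ in which every two consecutive classes are linked. It consists of $b$ consecutive \emph{blocks}, followed by one final class in $O$. Each block $\beta$ consists of the classes
\[
O_0(\beta),\,L_0(\beta),\,O_1(\beta),\,L_1(\beta),\,\dots,\,O_d(\beta),\,L_d(\beta)
\]
in this order, where $O_i(\beta)\subseteq O$ and $L_i(\beta)\subseteq L$. The \emph{weight} of each of these blocks is $M$.

\medskip\noindent\textbf{Clusters.}
A \emph{$0$-cluster} is a strand. For $1\leq i\leq d$, an \emph{$i$-cluster} consists of $b$ generations of disjoint $(i-1)$-clusters. The first generation is a single $(i-1)$-cluster, called the \emph{root}. Every block in the first $b-1$ generations is the \emph{parent} of one new $(i-1)$-cluster in the next generation.

The weight of a cluster is the total weight of its blocks. We scale the thicknesses in each new $(i-1)$-cluster so that its weight equals that of its parent. Rational sizes are allowed for the moment. All $b$ generations then have the same weight.

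Every $(i-1)$-cluster $K$ of the $i$-cluster receives a new observer $h(K)$. It is adjacent to $L_i(\beta)$ for every block $\beta$ of $K$, and to one \emph{supply} class. If $K$ has parent $\pi$, the supply class is $O_i(\pi)$. If $K$ is the root, it is a new class in $O$, called a \emph{source}, whose size is the weight of $K$. In both cases, $h(K)$ has equally many neighbours in $L$ and in $O$.

We take a single $d$-cluster and multiply all sizes by a common factor, so that they become integer multiples of $\kappa$. Let $D$ be its weight.

\medskip\noindent\textbf{Rewards.}
A \emph{chain} is an alternating sequence of $\kappa$ vertices of $L$ and $\kappa-1$ vertices of $O$, with every two consecutive vertices linked. For each block $\beta$, of weight $M$ say, we add $M/\kappa$ new chains and an observer $r(\beta)$. This observer is adjacent to $O_0(\beta)$ and to the $M$ vertices of $L$ in these chains. The construction is now complete. The graph is balanced and connected, and every candidate has degree at most $3$.

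\medskip\noindent\textbf{Treewidth.}
For a strand $\sigma$ and $1\leq i\leq d$, let $u_i(\sigma)=h(K)$, where $K$ is the $(i-1)$-cluster containing $\sigma$. For a class $Y$ of $\sigma$, let $\lambda(Y)$ be the set of the one or two observers that link $Y$ within $\sigma$. We create the bags
\[
B(Y)=\lambda(Y)\cup\{u_1(\sigma),\dots,u_d(\sigma)\}
\]
and join them into a path in the order of the strand.

The \emph{first strand} of a cluster is obtained by repeatedly passing to the root. Suppose that the class $Y=O_i(\pi)$ of $\sigma$ supplies an $(i-1)$-cluster with first strand $\sigma'$. We create the \emph{connector} bag
\[
\lambda(Y)\cup\{u_i(\sigma'),\dots,u_d(\sigma')\}
\]
and join it to $B(Y)$ and to the first bag of $\sigma'$. Note that $u_j(\sigma')=u_j(\sigma)$ for $j>i$.

By induction on $i$, the bags of the strands of an $i$-cluster $K$, together with the connectors between these strands, form a tree. If $i<d$, then $h(K)$ belongs to all of these bags. The only other bag containing it is the connector from the parent of $K$, if $K$ has one. Thus the bags containing $h(K)$ form a subtree. The same is clearly true of the linking observers. All bags so far have size at most $d+2=w+1$.

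Next, for every block $\beta$, attach the bag $\lambda(O_0(\beta))\cup\{r(\beta)\}$ to $B(O_0(\beta))$. Every candidate of a strand or source now has its whole neighbourhood in one bag. To that bag we attach a bag consisting of the candidate and its neighbours; it has size at most $4\leq w+1$. A chain and its links form a path, which we cover by bags of size $3$ containing $r(\beta)$. The path of additional vertices labelled $0$ needs only bags of size $2$. Hence the treewidth is at most $w$.

\medskip\noindent\textbf{The sizes of $L$ and $O$.}
The blocks contribute $(d+1)D$ vertices to each of $L$ and $O$. The chains contribute $D$ vertices to $L$ and $D-D/\kappa$ to $O$. The final classes of the strands have $D/b$ vertices in total. For each $i\in\{1,\dots,d\}$, the roots of the $i$-clusters have total weight $D/b$, so the sources have $dD/b$ vertices in total. Therefore $|L|=(d+2)D$ and
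\[
|O|=|L|-\frac{D}{\kappa}+\frac{(d+1)D}{b}=|L|-\frac{D}{2\kappa}=(1-\eta)|L|.
\]
As $O$ is a solution and some demands are positive, the first item follows.

\medskip\noindent\textbf{The cost of a swap.}
Let $S$ be a solution with $|L\setminus S|<q^{q^d}$. The \emph{activity} of a class is the number of its vertices that are added or removed.

Let $y_1,\dots,y_p$ be the activities along a strand $\sigma$, and set $y_0=y_{p+1}=0$. Here $p$ is odd, and the classes in odd positions are in $O$. The \emph{cost} of $\sigma$ is $c_\sigma=y_1-y_2+\dots+y_p$, its contribution to $|S|-|L|$. By Lemma~\ref{lem:balanced}, we have $y_j\geq y_{j\pm1}$ for odd $j$. Consequently,
\[
\sum_{j=0}^{p}|y_{j+1}-y_j|=2c_\sigma .
\]
Let $x_\beta$ and $z_\beta$ be the minimum and the maximum activity of a class of the block $\beta$. Since the sequence starts and ends at $0$, and the blocks are disjoint intervals, we obtain
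\begin{equation}\label{eq:strand}
z_\beta\leq c_\sigma\ \text{ for each block $\beta$ of $\sigma$,}\qquad\text{and}\qquad \sum_{\beta\in\sigma}(z_\beta-x_\beta)\leq2c_\sigma .
\end{equation}
Let $c$ be the sum of the costs of all strands and the activities of all sources. Thus $c$ is the contribution to $|S|-|L|$ of everything except the chains.

For a cluster $K$, write $x(K)=\sum_{\beta\in K}x_\beta$. Let $K$ be an $(i-1)$-cluster, where $1\leq i\leq d$. Its \emph{excess} is $e(K)=(x(K)-x_\pi)^+$ if it has parent $\pi$, and $e(K)=x(K)$ if it is a root. By Lemma~\ref{lem:balanced} applied to $h(K)$, the value $x(K)$ is at most the activity of the supply class of $K$. So $e(K)\leq z_\pi-x_\pi$ in the first case, and $e(K)$ is at most the activity of the source in the second. Each block is the parent of at most one $(i-1)$-cluster. Hence~\eqref{eq:strand} gives, for each $i$,
\begin{equation}\label{eq:excess}
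\sum_{K\text{ an $(i-1)$-cluster}}e(K)\leq2c .
\end{equation}

\medskip\noindent\textbf{Concentrated activity is expensive.}
Let $Q_i=q^{q^i}$, so that $Q_0=q$ and $Q_i=Q_{i-1}^{\,q}$. A block $\beta$ of an $i$-cluster $K$ is \emph{heavy in $K$} if $x_\beta>x(K)/Q_i$. Let $T_i$ be the sum of $x_\beta$ over all blocks that are heavy in their $i$-cluster. We claim that
\begin{equation}\label{eq:heavy}
T_i\leq(4i+1)\,q\,c\qquad\text{for }0\leq i\leq d .
\end{equation}
A strand has fewer than $q$ heavy blocks, so the case $i=0$ follows from~\eqref{eq:strand}.

Let $i\geq1$, and fix an $i$-cluster $K$ with $x(K)>0$. Put $Q=Q_{i-1}$ and $\tau=x(K)/Q^q$. Define
\[
g(y)=\begin{cases}\log_Q(y/\tau)&\text{if }y>\tau,\\0&\text{otherwise,}\end{cases}
\qquad\qquad \Phi(y)=y\,g(y).
\]
On $[0,x(K)]$, the function $\Phi$ is continuous and non-decreasing, with slope at most $q+1/\ln Q\leq2q$.

For an $(i-1)$-cluster $K'$ of $K$, let $\nu(K')$ be the sum of $x_\beta$ over the blocks of $K'$ that are heavy in $K$ but not in $K'$. Such a block satisfies $\tau<x_\beta\leq x(K')/Q$, and so $g(x(K'))\geq g(x_\beta)+1$. Every other block of $K'$ satisfies $g(x(K'))\geq g(x_\beta)$. Multiplying these inequalities by $x_\beta$ and summing gives the first inequality in
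\[
\nu(K')+\sum_{\beta\in K'}\Phi(x_\beta)\;\leq\;\Phi(x(K'))\;\leq\;\Phi(x_\pi)+2q\,e(K').
\]
The second one is the bound on the slope. Here $\pi$ is the parent of $K'$, and the term $\Phi(x_\pi)$ is omitted if $K'$ is the root.

Now sum over all $(i-1)$-clusters $K'$ of $K$. For each block $\beta$ of $K$, the non-negative term $\Phi(x_\beta)$ occurs once on the left and at most once on the right. Thus $\sum\nu(K')\leq2q\sum e(K')$. Summing over $K$ and using~\eqref{eq:excess}, we get $T_i\leq T_{i-1}+4qc$. This proves~\eqref{eq:heavy}.

\medskip\noindent\textbf{The rewards do not cover the cost.}
Every block contains a class in $L$, so $\sum_\beta x_\beta\leq|L\setminus S|<Q_d$. As the $x_\beta$ are integers, every block with $x_\beta>0$ is heavy in the $d$-cluster. By~\eqref{eq:heavy} and~\eqref{eq:strand},
\begin{equation}\label{eq:total}
\sum_\beta z_\beta\leq T_d+2c\leq(4d+2)\,q\,c=\frac{\kappa c}{2}.
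\end{equation}

Consider a chain with $j$ removed vertices. If $j<\kappa$, fix a vertex of $L$ in the chain that is not removed. Map each removed vertex to the next candidate in the direction of the fixed vertex. The images are distinct, and the links force all of them to be added. If $j=\kappa$, then all $\kappa-1$ vertices of $O$ in the chain are added. In both cases, the chain contributes at least $-j/\kappa$ to $|S|-|L|$.

The observer $r(\beta)$ allows at most $z_\beta$ removed vertices in the chains of $\beta$. By~\eqref{eq:total}, we conclude that
\[
|S|-|L|\geq c-\frac1\kappa\sum_\beta z_\beta\geq\frac c2,
\qquad
|L\setminus S|\leq(d+2)\sum_\beta z_\beta\leq(d+2)\kappa\cdot\frac c2 .
\]
Together, these inequalities give the second item.
\end{proof}

The second item shows that accepting equally good solutions does not help. Moreover, any sequence of solutions that changes one vertex at a time, and leads from $L$ to a smaller solution, must first exceed $|L|$ by at least $2\eta(q^{q^{w-1}}-1)$.

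We next let the number of nested levels grow while keeping the separators small. Let $\mathcal{S}$ be the class of graphs in which every $n$-vertex subgraph has treewidth at most $\sqrt n+3$. Like the planar graphs, this class is closed under subgraphs and has balanced separators of size $\mathcal{O}(\sqrt n)$.

\begin{theorem}\label{thm:double}
As $t\to\infty$, we have $\gap_{\mathcal{S}}(t)=\Omega\bigl((\log\log t)^{-3}\bigr)$.
\end{theorem}
\begin{proof}
Take the construction above with $q=2$ and $d\geq2$. For each block $\beta$ and each $1\leq i\leq d$, replace the edges between $L_i(\beta)$ and its observer $h(K)$ by a \emph{wire}. The wire consists of new classes $O^1,L^1,\dots,O^d,L^d$, each of size $|L_i(\beta)|$, with $O^j\subseteq O$ and $L^j\subseteq L$. We link consecutive classes of the sequence $L_i(\beta),O^1,L^1,\dots,O^d,L^d$, and make $h(K)$ adjacent to $L^d$. The graph remains balanced, and each of $L$ and $O$ gains $d^2D$ vertices. Hence
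\[
\frac{|L|-|O|}{|L|}=\frac{1}{2\kappa(d^2+d+2)}=\Omega(d^{-3}).
\]

Let $S$ be a solution with $|L\setminus S|<2^{2^d}$. The cost of a wire is its contribution to $|S|-|L|$. Comparing each $O^j$ with the class after it shows that this cost is non-negative. Comparing each $O^j$ with the class before it shows that the activity of $L_i(\beta)$ is at most the activity of $L^d$ plus this cost. We include the costs of the wires in $c$. The bound on $e(K)$ grows by the costs of the wires at $h(K)$, so~\eqref{eq:excess} still holds. The derivation of $|S|-|L|\geq c/2\geq0$ is then unchanged. Thus $L$ is $t$-locally optimal for $t<2^{2^d}$.

It remains to show that the graph belongs to $\mathcal{S}$. Its treewidth is still at most $d+1$. Indeed, for each wire we attach to $B(L_i(\beta))$ a bag consisting of $\lambda(L_i(\beta))$, $h(K)$ and the first link of the wire. We continue with bags consisting of $h(K)$ and two consecutive links, and insert the candidates as before.

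On the other hand, fix $j\leq d$ and delete the $j$th link of every wire. Different strands now lie in different components. Join two remaining observers if they share a candidate outside the chains. Each component of this graph on the observers is a tree, or a path with triangles on some of its edges and with pendant trees. It therefore has treewidth at most $2$. Inserting the candidates, the chains and the additional path as before, we see that the network has treewidth at most $3$ after the deletion.

For any $n$-vertex subgraph, some choice of $j$ deletes at most $n/d$ of its vertices. Its treewidth is thus at most $\min\{d+1,\,n/d+3\}\leq\sqrt n+3$. The theorem follows by taking the least $d\geq 2$ with $2^{2^d}>t$.
\end{proof}

\section{Local search is a \textsf{PTAS} for planar graphs}\label{sec:planar}
We now prove the upper bounds. Throughout, $G$ has no $K_h$ minor, $L$ is a $t$-locally optimal solution and $O$ is an optimal solution. Our aim is to split the exchange of $L$ for $O$ into small, nearly feasible swaps.

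For each vertex $v$, choose sets $L_v\subseteq N(v)\cap(L\setminus O)$ and $O_v\subseteq N(v)\cap(O\setminus L)$, both of size $(\mu(v)-|N(v)\cap L\cap O|)^+$. Let $Z$ contain one vertex $v$ for each distinct non-empty set $L_v\cup O_v$. A set $S$ with $L\cap O\subseteq S\subseteq V_1$ is then a solution whenever
\begin{equation}\label{eq:half}
|S\cap(L_v\cup O_v)|\geq|L_v|\qquad\text{for all }v\in Z .
\end{equation}

An \emph{arc} is a pair $(u,v)$ with \emph{head} $v\in Z$ and \emph{tail} $u\in L_v\cup O_v$. It is \emph{negative} if $u\in L_v$ and \emph{positive} otherwise. Let $m$ be the number of arcs, and let $\load(v)$ be the number of arcs with head or tail $v$.

Let $\mathcal{P}$ be a partition of the arcs. A part \emph{touches} the heads and tails of its arcs. For a part $P$, let $\Delta_P(v)$ be the number of its negative arcs with head $v$ minus the number of its positive arcs with head $v$. Let $n_{\mathcal{P}}(v)$ be the number of parts that contain an arc with tail $v$. We define
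\[
\loss_{\mathcal{P}}(v)=(n_{\mathcal{P}}(v)-1)^++\sum_{P\in\mathcal{P}}\Delta_P(v)^+ .
\]
We extend $\load$ and $\loss_{\mathcal{P}}$ to sets of vertices by summation. Note that $\loss_{\mathcal{P}}(v)\leq\load(v)$, that $\load(V)=2m$, and that merging parts never increases the loss of a vertex.

\begin{lemma}\label{lem:loss}
There is a constant $c_h$, depending only on $h$, with the following property. If all parts of $\mathcal{P}$ have size at most $t$, and $\loss_{\mathcal{P}}(V)\leq\theta m$ for some $0\leq\theta\leq1/c_h$, then $|L|\leq(1+c_h\theta)|O|$.
\end{lemma}
\begin{proof}
Every $u\in L\setminus O$ is the tail of an arc, as otherwise $L\setminus\{u\}$ would satisfy~\eqref{eq:half}. For a part $P$, let $R_P$ be the set of those $u\in L\setminus O$ for which all arcs with tail $u$ are in $P$. Let $A_P$ be the set of tails of the positive arcs of $P$.

The set $(L\setminus R_P)\cup A_P$ falls short of~\eqref{eq:half} at $v$ by at most $\Delta_P(v)^+$. It thus becomes a solution after adding at most $\sum_v\Delta_P(v)^+$ vertices. Since $|R_P|\leq t$, local optimality gives $|R_P|\leq|A_P|+\sum_v\Delta_P(v)^+$. Moreover,
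\[
\sum_P|R_P|\geq|L\setminus O|-\sum_{u\in L\setminus O}(n_{\mathcal{P}}(u)-1)^+,
\qquad
\sum_P|A_P|\leq|O\setminus L|+\sum_{u\in O\setminus L}(n_{\mathcal{P}}(u)-1)^+ .
\]
It follows that $|L|-|O|\leq\loss_{\mathcal{P}}(V)\leq\theta m$.

We bound $m$ by a standard contraction argument. Graphs with no $K_h$ minor are $\rho$-degenerate for some $\rho=\rho(h)$~\cite{Mader}. Let $X=L\cup O$, and start with the edgeless graph $F$ on $X$. Process the vertices $v\in Z\setminus X$ in turn. If $L_v\cup O_v$ contains two vertices that are non-adjacent in $F$, add the edge between one such pair.

The final graph $F$ is a minor of $G$, so it has at most $\rho|X|$ edges and at most $2^\rho|X|$ non-empty cliques. The vertices that added no edge have distinct sets $L_v\cup O_v$, and these are cliques of $F$. Hence $|Z|\leq(1+\rho+2^\rho)|X|$. Each edge of $G[Z\cup X]$ gives at most two arcs, so $m\leq c'(|L|+|O|)$ for some $c'=c'(h)$.

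Put $c_h=4c'$. Then $c'\theta\leq1/4$, and $|L|\leq\frac{1+c'\theta}{1-c'\theta}|O|\leq(1+c_h\theta)|O|$.
\end{proof}

The next lemma handles arbitrary demands by pairing the arcs at each vertex without crossings. It uses the following theorem of Diks et al.~\cite{Diks}: from a planar graph with $n\geq2$ vertices and maximum degree at most $s$, one can delete $\mathcal{O}(\sqrt{sn})$ edges so that every component has at most $2n/3$ vertices.

Apply this theorem as long as some component has more than $r$ vertices. When a component with $n'$ vertices is split, charge $\mathcal{O}(\sqrt{s/n'})$ to each of its vertices. The charges to a vertex are bounded by a geometric series. So deleting $\mathcal{O}(n\sqrt{s/r})$ edges leaves components with at most $r$ vertices.

\begin{lemma}\label{lem:merge}
There is an absolute constant $\gamma\geq1$ with the following property. Let $\mathcal{P}$ have parts of size at most $s$, let $W\subseteq V$, and let $0<\delta\leq1$. Let $I$ be the bipartite graph that joins each part to the vertices of $W$ it touches. If $I$ is planar, then we can merge parts to obtain a partition $\mathcal{P}'$ with parts of size at most $\gamma s/\delta^2$ and with $\loss_{\mathcal{P}'}(W)\leq\delta m$. Only parts in the same component of $I$ are merged.
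\end{lemma}
\begin{proof}
Fix a plane drawing of $I$. We define a multigraph $J$ whose vertices are the parts. For each $v\in W$, let $P_1,\dots,P_k$ be the neighbours of $v$ in their cyclic order, and add the \emph{path edges} $P_1P_2,\dots,P_{k-1}P_k$. Next, list the arcs with head $v$, starting with those in $P_1$, then those in $P_2$, and so on. Exactly half of them are positive. Repeatedly pair two consecutive arcs of opposite sign and delete them from the list. For each pair whose arcs lie in different parts, add a \emph{pair edge} between these parts.

The pairs do not cross. The edges added for $v$ can thus be drawn in a disc with $P_1,\dots,P_k$ on its boundary, and we take this disc to be a thin neighbourhood of the star of $v$ in $I$. Hence $J$ is planar. A part $P$ touches at most $2|P|$ vertices, so its degree in $J$ is at most $5|P|$.

Obtain $J'$ from $J$ by subdividing every edge once and attaching $|P|$ leaves to every part $P$. This planar graph has at most $5m$ vertices and maximum degree at most $6s$. For some $r=\mathcal{O}(s/\delta^2)$, there is therefore a set $F$ of at most $\delta m/10$ edges such that the components of $J'-F$ have at most $r$ vertices.

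Delete from $J$ every edge that has one of its halves in $F$. Also delete all edges at each part that has more than half of its leaf edges in $F$. This deletes at most $10|F|\leq\delta m$ edges. Let $\mathcal{P}'$ be obtained by merging the parts in each remaining component. Such a component is either a single part, or lies in a component of $J'-F$ together with at least half of its leaves. The new parts thus have size at most $\max\{s,2r\}\leq\gamma s/\delta^2$ for a suitable $\gamma$.

Finally, let $v\in W$. The value $(n_{\mathcal{P}'}(v)-1)^+$ is at most the number of deleted path edges of $v$. The value $\sum_{P\in\mathcal{P}'}\Delta_P(v)^+$ is at most the number of deleted pair edges of $v$. Summing over $W$ proves the bound on the loss.
\end{proof}

\begin{theorem}\label{thm:planar}
On planar graphs, $\gap(t)=\mathcal{O}(1/\sqrt t)$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Let every arc form its own part, and let $W=V$. Then $I$ is a subdivision of a planar multigraph. Apply Lemma~\ref{lem:merge} with $\delta=\sqrt{\gamma/t}$, and then Lemma~\ref{lem:loss} with $h=5$.
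\end{proof}

A known construction shows that this is tight. For large $t$, Jartoux and Mustafa~\cite{JM} give planar bipartite graphs with sides $L$ and $O$ such that $|L|\geq(1+\Omega(1/\sqrt t))|O|$ and $|N(R)|\geq|R|$ for all $R\subseteq L$ with $|R|\leq t$. Subdividing every edge by an observer gives a planar balanced graph in which $L$ is $t$-locally optimal.

\section{Structural parameters}
We keep the notation of Section~\ref{sec:planar}. On graphs of bounded treewidth we apply Lemma~\ref{lem:merge} many times, each time to a forest. The forests come from repeated layering, with some layers discarded as in the technique of Baker~\cite{Baker}. Ending the recursion at forests, and not at independent sets, is what gives the exponent $w-1$.

\begin{lemma}\label{lem:chordal}
Let $k\geq1$ and $a\geq2$ be integers, and let $0<\delta\leq1$. Let $H$ be a chordal graph on a set $W\subseteq V$, with no clique of size $k+2$. Suppose that every part of $\mathcal{P}$ has size at most $s$ and touches $W$ in a possibly empty clique of $H$. Then we can merge parts to obtain a partition $\mathcal{P}'$ such that:
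\begin{enumerate}
\item every part of $\mathcal{P}'$ has size at most $s\,(\gamma/\delta^2)^{a^{k-1}}$,
\item $\loss_{\mathcal{P}'}(W)\leq a^{k-1}\delta m+(k-1)\load(W)/a$, and
\item any two parts of $\mathcal{P}$ that are merged touch the same component of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$. If $k=1$, then $H$ is a forest. The graph $I$ of Lemma~\ref{lem:merge} is obtained from $H$ by replacing each edge with any number of parallel paths of length two, and adding leaves and isolated vertices. It is planar, so Lemma~\ref{lem:merge} gives all three items.

Let $k\geq2$. Choose a root in each component of $H$, and let $W_j$ be the set of vertices at distance $j$ from their root. Set $W_j=\emptyset$ for $j<0$. We need two standard facts about these layers.
\begin{enumerate}
\item[(a)] The graph $H[W_j]$ has no clique of size $k+1$. Otherwise, contracting the earlier layers of the component of this clique would give a $K_{k+2}$ minor of $H$.
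\item[(b)] If $K$ is a connected subgraph of $H$ in the layers after $W_j$, then its neighbours in $W_j$ form a clique. Otherwise, join two non-adjacent such neighbours by a shortest path through $K$ and by a shortest path through the layers before $W_j$. This gives an induced cycle of length at least four.
\end{enumerate}

Choose a residue $r$ such that the layers $W_j$ with $j\equiv r\pmod a$ have total load at most $\load(W)/a$. For $0\leq i<a$, let $Y_i$ be the union of the layers $W_j$ with $j\equiv r-i\pmod a$. In rounds $i=1,\dots,a-1$, we apply the induction hypothesis to $H[Y_i]$ and the current partition. By~(a), this graph has no clique of size $k+1$.

To verify the condition on the parts, we maintain the following invariant. Before round $i$, every current part is either a part of $\mathcal{P}$, or a union of parts of $\mathcal{P}$ that all touch one component $K$ of $H[Y_1\cup\dots\cup Y_{i-1}]$.

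A part of the first kind touches $Y_i$ in a clique by assumption. For a part of the second kind, $K$ lies in $W_{j+1}\cup\dots\cup W_{j+i-1}$ for some $j\equiv r-i\pmod a$. Each of its original parts touches $W$ in a clique that meets $K$. Hence every vertex of $Y_i$ that it touches is adjacent to $K$. Since $i<a$, these vertices all lie in $W_j$, and by~(b) they form a clique. So the induction hypothesis applies.

The parts that are merged together in round $i$ all touch one component $K'$ of $H[Y_i]$. For each of them that is of the second kind, its component $K$ is adjacent to $K'$. All the original parts involved therefore touch the component of $H[Y_1\cup\dots\cup Y_i]$ that contains $K'$. This maintains the invariant, and after the last round it gives the third item.

Each round multiplies the bound on the sizes by $(\gamma/\delta^2)^{a^{k-2}}$, which gives the first item. Since later merges do not increase losses, we also have
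\[
\loss_{\mathcal{P}'}(W)\leq\load(Y_0)+\sum_{i=1}^{a-1}\Bigl(a^{k-2}\delta m+\frac{k-2}{a}\load(Y_i)\Bigr),
\]
which gives the second.
\end{proof}

We can now match the example of Theorem~\ref{thm:example}.

\begin{theorem}\label{thm:tw}
For every fixed $w\geq3$, as $t\to\infty$,
\[
\gap_{\mathcal{T}_w}(t)=\Theta\left(\Bigl(\frac{\log\log t}{\log t}\Bigr)^{1/(w-1)}\right).
\]
Equivalently, as $\eps\to0$, the least $t$ with $\gap_{\mathcal{T}_w}(t)\leq\eps$ is $2^{\Theta(\eps^{-(w-1)}\log(1/\eps))}$. The implied constants depend on $w$.
\end{theorem}
\begin{proof}
Let $G\in\mathcal{T}_w$, and let $H$ be a chordal supergraph of $G$ on $V$ with no clique of size $w+2$. Let $a$ be the largest integer with $(\gamma a^{2w})^{a^{w-1}}\leq t$. Apply Lemma~\ref{lem:chordal} to the partition into single arcs, with $k=w$ and $\delta=a^{-w}$. The resulting parts have size at most $t$, and the total loss is at most
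\[
\frac ma+\frac{2(w-1)m}{a}\leq\frac{2wm}{a}.
\]
For large $t$, Lemma~\ref{lem:loss} with $h=w+2$ gives $\gap_{\mathcal{T}_w}(t)=\mathcal{O}(1/a)$.

Conversely, let $q$ be the largest integer with $(q-1)^{(q-1)^{w-1}}\leq t$. Then $t<q^{q^{w-1}}$, and Theorem~\ref{thm:example} gives $\gap_{\mathcal{T}_w}(t)=\Omega(1/q)$. Both $a$ and $q$ are $\Theta\bigl((\log t/\log\log t)^{1/(w-1)}\bigr)$.
\end{proof}

\begin{corollary}\label{cor:minor}
For every fixed $h$, local search with a swap size depending only on $h$ and $\eps$ is a $\mathsf{PTAS}$ for \EI{} on graphs with no $K_h$ minor. For $h\geq5$, this swap size must be $2^{\Omega(\eps^{-(h-3)}\log(1/\eps))}$ if all local optima are to be $(1+\eps)$-approximate.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:tw} with $w=h-2$. For the upper bound we use a theorem of DeVos et al.~\cite{DeVos}. For all $h$ and $p\geq2$ there is a $w\geq1$ such that the vertices of every graph with no $K_h$ minor can be partitioned into $p$ sets, the deletion of any one of which leaves treewidth at most $w$.

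One of these sets has load at most $2m/p$. Let $W$ be its complement, and let $H$ be a chordal supergraph of $G[W]$ on $W$ with no clique of size $w+2$. Apply Lemma~\ref{lem:chordal} to the partition into single arcs, with $k=w$, $a=wp$ and $\delta=a^{-w}$. The sizes of the parts are bounded in terms of $h$ and $p$, and the total loss on $V$ is at most $4m/p$. For $\eps\leq1$, Lemma~\ref{lem:loss} completes the proof once $p\geq4c_h/\eps$.
\end{proof}

\section{Conclusion}
We determined the worst-case error of local search for \EI{}, up to constant factors, on planar graphs and on graphs of each fixed treewidth $w\geq3$. Once demands are unbounded, small separators no longer guarantee that swaps of polynomial size suffice. In particular, networks of treewidth three can be far worse for this heuristic than any planar network.

Our examples contain $K_{3,s}$ for large $s$, and we do not know whether polynomial swaps suffice whenever some $K_{3,s}$ is excluded as a minor. The exact order of the swap size on graphs with no $K_h$ minor also remains open, already for $h=5$.

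\end{document}
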